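# The Ibragimov–Hasminskii Constant for Interactive and Quantum Estimation

Claude

*Autonomous unpublished manuscript*

**Short Title:** Minimax Risk with Chosen Observations

**Key Words and Phrases:** Minimax risk, Quadratic risk, Linear functional, Convex parameter space, Bounded normal mean, Entangled measurement, Local privacy.

## 1. Introduction

Donoho and Liu (1991) and Donoho (1994) showed that a linear functional on a convex set, observed in Gaussian noise, has an affine estimator whose maximum risk is at most $\lambda$ times the minimax risk. The constant $\lambda$ goes back to Ibragimov and Hasminskii (1985) and is determined by the bounded normal mean problem. Feldman and Brown (1989) obtained $\lambda\le1.25$.

In those results the observations are given. Often the statistician also chooses what to observe, and may do so in the light of earlier results. The choice may be a design point, a quantizer or a privacy mechanism. If the samples are quantum systems, they may be stored and measured jointly. For nonlinear functionals such freedom can change the rate of convergence (Butucea, Rohde and Steinberger (2023)) or reduce the sample size exponentially (Chen, Cotler, Huang and Li (2021)). We ask what takes the place of $\lambda$ when all of it is allowed.

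Throughout, the parameter set is compact and convex, the functional is continuous and affine, and the loss is quadratic. The law (or quantum state) of an observation depends affinely and continuously on the parameter, and each sample is accessed once. A procedure is called *simple* if it observes every sample separately, by the same randomized rule, and reports a sample mean.

There are three main results.

1. For every such problem and every sample size, the minimax risk among simple procedures is at most $3.11$ times the minimax risk among all procedures, including adaptive and entangled ones. Both risks are determined, within this factor, by one modulus of continuity (Section 3).
2. The quantum version of the bounded normal mean problem has a constant $\lambda_Q$ of its own, and $1.30<\lambda_Q\le1.39$ (Section 4). The computation can be checked by hand.
3. Suppose the likelihood ratios of a single observation are within $1+\eta$, as in a local minimax problem or under strong privacy. As $\eta\to0$ the best factor in the first result tends to exactly $\lambda$ for classical observations, and to exactly $\lambda_Q$ for quantum ones (Section 5).

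Section 5 also shows that for any fixed problem with risk of order $1/n$, the ratio of the two risks tends to 1.

The closest earlier work is as follows. For a fixed classical observation scheme, Juditsky and Nemirovski (2009) proved that affine estimators are nearly optimal for interval estimation. Polyanskiy and Wu (2019) did so for quadratic risk, with a constant of about 7. Rohde and Steinberger (2020) found the rates under sequential local privacy and attained them by noninteractive sample means, with constants that depend on the privacy level. Our Lemma 3 is a duality argument of the kind used in these three papers. Gaining convexity by mixing measurements is familiar from optimal design and from Brandão, Harrow, Lee and Peres (2020).

In the quantum case, Seshadri et al. (2024) applied the Juditsky–Nemirovski estimator to a given list of measurements. Tsang, Albarelli and Datta (2020) derived Cramér–Rao bounds for functionals at a given state, and Lahiry and Nussbaum (2021) obtained asymptotic minimax results for finite-dimensional states of low rank. None of these compares separate with joint measurements over a general convex class.

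## 2. Definitions and Notations

Let $r_m$ be the minimax risk for estimating $\theta\in[-m,m]$ from one $N(\theta,1)$ observation. It is the Bayes risk of a prior with finite support (Ghosh (1964)). By definition
$$\lambda=\sup_{m>0}\frac{m^2}{(1+m^2)\,r_m}.$$

In the *classical case*, a state is a probability measure on a standard Borel space and an observable is a bounded measurable real function. In the *quantum case*, a state is a density operator on a separable Hilbert space and an observable is a bounded self-adjoint operator. We write $\rho(A)$ for $\int A\,d\rho$ or $\operatorname{tr}\rho A$. Measuring $A$ in the state $\rho$ gives a random variable with mean $\rho(A)$ and second moment $\rho(A^2)$.

A *problem* consists of the following.

- A compact convex subset $\mathcal F$ of a locally convex space.
- A continuous affine functional $T$ on $\mathcal F$, which is to be estimated.
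- A nonempty family of *devices*, all classical or all quantum. A device $W$ is an affine map from $\mathcal F$ to states, such that $f\mapsto W(f)(A)$ is continuous for every observable $A$.

For example, $\mathcal F$ may be an $L^1$-compact convex class of densities. The identity device alone gives ordinary sampling. Other choices are all quantizers with a given number of levels, or all $\alpha$-locally private channels. For binary regression, $W_x(f)$ is the Bernoulli law with mean $f(x)$. For quantum estimation, $\mathcal F$ is a convex set of density operators, compact in trace norm, and the device is the identity.

A *procedure* has $n$ rounds. In each round the statistician selects a device $W$ and receives a fresh sample in the state $W(f)$.

- In the classical case the selection may depend measurably on all earlier outputs and on a random seed.
- In the quantum case all samples may be kept in a quantum memory. Between rounds any instrument with countably many outcomes may be applied to the memory, and the selection may depend on the outcomes so far. The estimate comes from an arbitrary final measurement.

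Let $R_n$ be the minimax quadratic risk over all procedures.

A *score* is a finite list of devices $W_l$, observables $A_l$ and probabilities $p_l$. A *simple procedure* draws $l$ independently in each round, measures $A_l$ on the output of $W_l$, and reports a constant $c$ plus the mean of the $n$ results. Put
$$a(f)=\sum_l p_l\,W_l(f)(A_l),\qquad v(f)=\sum_l p_l\,W_l(f)(A_l^2),\qquad b=c+a-T .$$
The risk of this procedure is
$$b^2+(v-a^2)/n\ \le\ b^2+v/n. \tag{2.1}$$
Let $S_n$ be the minimax risk over simple procedures. Lists can be mixed, so the pairs of functions $(a,v)$ form a convex set.

If $\rho+\Delta$ and $\rho-\Delta$ are states, let
$$j(\rho,\Delta)=\sup_A\frac{\Delta(A)^2}{\rho(A^2)}=\sup_A\,[\,2\Delta(A)-\rho(A^2)\,],$$
with $0/0=0$. This is the classical or quantum Fisher information of $\rho+u\Delta$ at $u=0$. The Cauchy–Schwarz inequality gives $j\le1$.

A *segment* is a family $f_u=f_0+u(f_1-f_0)$, $|u|\le1$, contained in $\mathcal F$. We attach to it
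$$\tau=T(f_1)-T(f_0),\qquad \rho_W=W(f_0),\qquad \Delta_W=W(f_1)-W(f_0),\qquad J=\sup_W j(\rho_W,\Delta_W).$$
Shrinking a segment about its center by a factor $t$ multiplies $\tau$ by $t$ and $J$ by $t^2$.

The fidelity $F(\rho,\sigma)$ is $\int\sqrt{d\rho\,d\sigma}$ or $\operatorname{tr}|\sqrt\rho\sqrt\sigma|$. It is multiplicative on tensor products and additive on direct sums, and no channel or measurement decreases it. In the quantum case we use two further facts. The states $\rho$ and $\sigma$ have purifications with inner product $F(\rho,\sigma)$ (Uhlmann (1976)). Also $F(\rho,\sigma)^2=\inf\rho(B)\sigma(B^{-1})$, the infimum being over positive invertible $B$ (Alberti (1983)).

**Lemma 1.** *If $\rho\pm\Delta$ are states, $0\le u\le1$ and $y=(1-u^2)^{1/2}$, then*
$$F(\rho+u\Delta,\rho-u\Delta)\ \ge\ 1-(1-y)\,j(\rho,\Delta).$$

**Proof:** In the classical case let $L=d\Delta/d\rho$. Then $|L|\le1$, $j=\rho(L^2)$, and the fidelity is $\rho(\sqrt{1-u^2L^2})$. The concave function $t\mapsto\sqrt{1-u^2t}$ lies above its chord $1-(1-y)t$ on $[0,1]$, which gives the bound.

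In the quantum case fix a positive invertible $B$ and measure it. Bounded functions of $B$ are observables, so the resulting classical pair has information at most $j(\rho,\Delta)$. By Cauchy–Schwarz, $(\rho+u\Delta)(B)\cdot(\rho-u\Delta)(B^{-1})$ is at least the squared fidelity of the two outcome distributions. Apply the classical bound and take the infimum over $B$. ∎

## 3. A Bound for Every Sample Size

Define
$$M_n=\sup\frac{|\tau|}{1+nJ/4},$$
the supremum being over all segments.

**Theorem 1.** *For every classical or quantum problem and every $n\ge1$,*
$$\frac{7}{8e}\,M_n^2\ \le\ R_n\ \le\ S_n\ \le\ M_n^2 .$$
*In particular $S_n\le 3.11\,R_n$.*

The proof rests on two lemmas.

**Lemma 2.** *For every segment, with $x=nJ$ and $0^0=1$,*
$$R_n\ \ge\ \tau^2\,\frac{x^x}{(1+x)^{1+x}}\ \ge\ \frac{\tau^2}{e\,(x+\frac12)} .$$

**Proof:** Take $u$ and $y$ as in Lemma 1. For every device,
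$$F(W(f_u),W(f_{-u}))\ge1-J(1-y)\ge y^J,$$
the last step being the inequality of arithmetic and geometric means.

We claim that each round multiplies the fidelity between the statistician's two possible total states by at least $y^J$. In the classical case, the new fidelity is the integral of the fidelity of the selected device against the geometric mean of the two laws of the past. In the quantum case, the total state is a direct sum over the outcomes recorded so far. An instrument does not decrease the fidelity, and receiving a sample tensors each summand with the output of one device. The claim follows in both cases.

Hence the densities $p,p'$ of the estimate under $f_u,f_{-u}$ satisfy $\int\sqrt{pp'}\ge y^x$. The average of the two risks is at least
$$2u^2\tau^2\int\frac{pp'}{p+p'}\ \ge\ u^2\tau^2\Big(\int\sqrt{pp'}\Big)^2\ \ge\ \tau^2(1-y^2)\,y^{2x}.$$
The choice $y^2=x/(1+x)$ gives the first inequality. The second holds because
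$$\log\frac{(1+x)^{1+x}}{x^x}-1=\int_x^{x+1}\log t\,dt\le\log(x+\tfrac12).\qquad∎$$

**Lemma 3.** *If $\Lambda>0$ and $\tau\le\Lambda(1+nJ/4)$ for every segment, then $S_n\le\Lambda^2$.*

**Proof:** For each score consider the function
$$\Phi(f_1,f_{-1})=\frac{(T-a)(f_1)-(T-a)(f_{-1})}{2}+\frac{v(f_1)+v(f_{-1})}{2n\Lambda}$$
on $\mathcal F\times\mathcal F$. These functions are continuous and affine, and they form a convex set.

Fix a segment and take the score consisting of one device $W$ and the observable $n\Lambda A/2$. Then
$$\Phi=\tau-\frac{n\Lambda}{4}\,[\,2\Delta_W(A)-\rho_W(A^2)\,].$$
So the infimum of $\Phi$ over scores is at most $\tau-n\Lambda J/4\le\Lambda$. By the minimax theorem of Fan (1953), for each $\epsilon>0$ there is one score with $\Phi\le\Lambda+\epsilon$ on all of $\mathcal F\times\mathcal F$. That is,
$$\max_{\mathcal F}\Big[T-a+\frac{v}{n\Lambda}\Big]+\max_{\mathcal F}\Big[a-T+\frac{v}{n\Lambda}\Big]\le2(\Lambda+\epsilon).$$
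We can therefore choose $c$ so that $|b|+v/(n\Lambda)\le\Lambda+\epsilon$ on $\mathcal F$. Then
$$b^2+\frac vn\le(\Lambda+\epsilon)\Big(|b|+\frac v{n\Lambda}\Big)\le(\Lambda+\epsilon)^2,$$
and (2.1) completes the proof. ∎

**Proof of Theorem 1:** Lemma 3 applies to every $\Lambda>M_n$, so $S_n\le M_n^2$. Since
$$\tfrac87(1+x/4)^2-(x+\tfrac12)=(x-3)^2/14\ge0,$$
Lemma 2 gives $\tau^2/(1+x/4)^2\le(8e/7)R_n$ for every segment. Finally $8e/7<3.11$. ∎

**Remark:** Let $\omega(\epsilon)=\sup\{2|\tau|:J\le\epsilon^2\}$ be the modulus of continuity, and write $\omega=\omega(n^{-1/2})$. Segments with $nJ\le1$ show that $M_n\ge2\omega/5$. Shrinking the other segments, and using $1+x/4\ge\sqrt x$, shows that $M_n\le\omega/2$. Thus
$$\omega^2/20\le R_n\le S_n\le\omega^2/4 .$$

If there is only one device, the randomization is unnecessary. Replacing the $A_l$ by $\sum p_lA_l$ preserves $a$ and does not increase $v$. In quantum estimation it is therefore enough to measure one fixed observable on every copy.

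## 4. The Bounded Quantum Normal Mean

Let $\phi$ be the standard normal density, and let $e_\theta=\sqrt{\phi(\cdot-\theta)}\in L^2(\mathbb R)$. These are the real coherent states. With $h_0,h_1,\dots$ the orthonormal Hermite functions for which $h_0=\sqrt\phi$,
$$e_\theta=e^{-\theta^2/8}\sum_{k\ge0}\frac{(\theta/2)^k}{\sqrt{k!}}\,h_k,\qquad\langle e_\theta,e_{\theta'}\rangle=e^{-(\theta-\theta')^2/8}.$$
Let $q_m$ be the minimax risk for estimating $\theta\in[-m,m]$ by an arbitrary measurement of $e_\theta$, and put
$$\lambda_Q=\sup_{m>0}\frac{m^2}{(1+m^2)\,q_m}.$$
Measuring position gives a $N(\theta,1)$ observation, so $q_m\le r_m$.

Estimates may be truncated to $[-m,m]$. If a measurement has first-moment operator $A$, its second-moment operator is at least $A^2$. Hence, as in Personick (1971),
$$q_m=\inf_A\sup_{|\theta|\le m}\|(A-\theta)e_\theta\|^2, \tag{4.1}$$
where $A$ ranges over all observables, or equally over those with $\|A\|\le m$. The latter set is compact and convex in the weak operator topology, and the risk is convex and lower semicontinuous on it. By Fan's theorem, $q_m$ is the supremum of the Bayes risks of priors with finite support.

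Like Feldman and Brown, we use priors with equal masses at equal distances. The next bound is of Weiss–Weinstein type; compare Lu and Tsang (2016).

**Lemma 4.** *For every integer $k\ge1$, with $z=m^2/k^2$,*
$$q_m\ \ge\ \frac{2m^2}{(k+1)\,[\cosh z+(2k-1)\sinh z]} .$$

**Proof:** Let $\theta_i=-m+2mi/k$ and $w_i=e_{\theta_i}$ for $0\le i\le k$, and let $w_{-1}=w_{k+1}=0$. Put $g_i=(A-\theta_i)w_i$. Since $A$ is self-adjoint, for $0\le i<k$
$$\operatorname{Re}\langle g_i,w_{i+1}\rangle-\operatorname{Re}\langle g_{i+1},w_i\rangle=(2m/k)\,e^{-z/2}.$$
Summing gives $\sum_{i=0}^k\operatorname{Re}\langle g_i,w_{i+1}-w_{i-1}\rangle=2me^{-z/2}$. Also
$$\sum_{i=0}^k\|w_{i+1}-w_{i-1}\|^2=2k-2(k-1)e^{-2z}.$$
By Cauchy–Schwarz, $\sum\|g_i\|^2\ge2m^2/[ke^z-(k-1)e^{-z}]$. Divide by $k+1$ and use (4.1). ∎

As $k\to\infty$ with $z$ fixed, this bound tends to $z/\sinh z$. Since $q_m$ is nondecreasing in $m$ and at most 1, it follows that
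$$q_m\to1\quad\text{as }m\to\infty. \tag{4.2}$$

**Theorem 2.** $\ 98/75\le\lambda_Q\le1.39$.

**Proof:** By Lemma 4, the ratio defining $\lambda_Q$ at $m^2=k^2z$ is at most
$$\psi_k(z)=\frac{(k+1)[\cosh z+(2k-1)\sinh z]}{2(1+k^2z)} .$$
The numerator is convex for $z\ge0$ and the denominator is affine. So $\psi_k\le1.39$ holds on an interval as soon as it holds at the two ends. Table 1 gives the values for $k\le3$, rounded upward.

**Table 1: Bounds for the ratio on intervals covering $0\le m^2\le4.5$**

| $k$ | $z_1$ | $z_2$ | range of $m^2$ | $\psi_k(z_1)$ | $\psi_k(z_2)$ |
|---|---|---|---|---|---|
| 1 | 0 | 1 | $[0,\,1]$ | 1 | 1.360 |
| 2 | 0.25 | 0.675 | $[1,\,2.7]$ | 1.342 | 1.387 |
| 3 | 0.3 | 0.5 | $[2.7,\,4.5]$ | 1.389 | 1.358 |

For $k\ge4$ we use $0.28\le z\le0.5$. At the two ends the bracket in $\psi_k$ is at most $0.5674k+0.7558$ and $1.0422k+0.6066$ respectively. It therefore suffices that
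$$0.2110k^2-1.3232k+2.0242>0,\qquad 0.3478k^2-1.6488k+2.1734>0,$$
and both hold for $k\ge4$. The intervals $[0.28k^2,0.5k^2]$, $k\ge4$, cover $[4.48,\infty)$. Thus $\lambda_Q\le1.39$.

For the lower bound let $c_0=0$, $c_1=5/7$ and $c_k=1/k$ for $k\ge2$. Define an observable by
$$Ah_k=c_{k+1}\sqrt{k+1}\,h_{k+1}+c_k\sqrt k\,h_{k-1}.$$
With $t=\theta^2/4$, its risk is
$$G(t)=e^{-t}\sum_{k\ge0}\frac{t^k}{k!}\,\frac{[kc_k-(2-c_{k+1})t]^2}{t}=e^{-t}\sum_{k\ge0}d_k\frac{t^k}{k!},$$
where $d_k=(k+1)c_{k+1}^2-2kc_k(2-c_{k+1})+k(2-c_k)^2$. We find $d_0=25/49$, $d_1=1/98$, and
$$d_k=4k-8+\frac1k+\frac3{k+1}\ge\frac32\qquad(k\ge2).$$
So $(G(t)-d_0)e^t/t$ is increasing in $t>0$. The first series gives
$$G(\tfrac12)\le e^{-1/2}\Big[\frac{81}{98}+\frac1{784}+\frac{e^{1/2}-3/2}{18}\Big]<0.508<d_0 .$$
Therefore $G\le d_0$ on $[0,\frac12]$, which means
$$q_{\sqrt2}\le25/49. \tag{4.3}$$
It follows that $\lambda_Q\ge(2/3)(49/25)=98/75$. ∎

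## 5. The Best Constants

Call a problem *$\eta$-thin* if $W(f)\le(1+\eta)W(f')$ for all devices $W$ and all $f,f'\in\mathcal F$. The order is that of measures or of operators. Small relative neighborhoods of a fixed density or state give thin problems. Under $\alpha$-local privacy every problem is thin, with $1+\eta=e^\alpha$.

Let $C(\eta)$ be the smallest constant such that $S_n\le C(\eta)R_n$ for all $n$ and all $\eta$-thin classical problems. Define $C_Q(\eta)$ in the same way for quantum problems.

**Theorem 3.** *As $\eta\downarrow0$, $\ C(\eta)\to\lambda$ and $C_Q(\eta)\to\lambda_Q$.*

Again two lemmas are needed. The first adapts Donoho's hardest one-dimensional subfamily argument.

**Lemma 5.** *In an $\eta$-thin problem, $S_n\le(1+\eta)^2H$, where $H=\sup\tau^2/(1+nJ)$ over all segments.*

**Proof:** Fix $f^*\in\mathcal F$, and for each segment put
$$J^*=\sup_{W,A}\frac{\Delta_W(A)^2}{W(f^*)(A^2)} .$$
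Thinness gives $J^*<\infty$ and $J\le(1+\eta)J^*$. Hence $\tau^2\le H^*(1+nJ^*)$, where $H^*=(1+\eta)H$.

As functions of the endpoints of the segment, $\tau$ is affine and $\sqrt{J^*}$ is convex. So the set
$$\{(s,t):\ s\ge\sqrt{nJ^*}\text{ and }t\le\tau\text{ for some segment}\}$$
is convex. It contains the half-line $s\ge0$, $t=0$, and it misses the open convex set $\{t>\sqrt{H^*(1+s^2)}\}$. A separating line cannot be vertical, so it has the form $t=\beta+\sigma s$. Here $\beta,\sigma\ge0$ because of the half-line, and $\beta^2+\sigma^2\le H^*$ because the line lies below the hyperbola. Thus $\tau\le\beta+\sigma\sqrt{nJ^*}$ for every segment.

Now restrict attention to the convex set of scores with $v(f^*)\le n\sigma^2$. For a fixed segment, the infimum over these scores of $\tau-[a(f_1)-a(f_{-1})]/2$ is at most $\tau-\sigma\sqrt{nJ^*}\le\beta$. By Fan's theorem, one such score makes the oscillation of $a-T$ on $\mathcal F$ at most $2(\beta+\epsilon)$. Choose $c$ so that $|b|\le\beta+\epsilon$. Since $v\le(1+\eta)n\sigma^2$ on $\mathcal F$, (2.1) gives $S_n\le\beta^2+(1+\eta)\sigma^2\le(1+\eta)H^*$. ∎

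Call a segment *$\eta$-thin* if $-\eta\rho_W\le\Delta_W\le\eta\rho_W$ for all $W$. Then $\rho_W\pm\Delta_W/\eta$ are states, and so $J\le\eta^2$. Every segment of an $\eta$-thin problem is $\eta$-thin.

**Lemma 6.** *Consider a sequence of problems, sample sizes and $\eta$-thin segments with $\tau\neq0$, along which $\eta\to0$ and $x=nJ\to m^2\in(0,\infty)$. Then $\liminf R_n/\tau^2$ is at least $r_m/m^2$ in the classical case, and at least $q_m/m^2$ in the quantum case.*

**Proof:** Estimating $T(f_u)$ is the same as estimating $\tau u$. It suffices to fix a prior with masses $y_l$ at finitely many points $u_l\in[-1,1]$, and to bound its Bayes risk for estimating $u$ under an arbitrary sequence of procedures.

*Classical case.* All expectations are taken under $f_0$. Round $i$ contributes a factor $1+uL_i$ to the likelihood ratio, where $|L_i|\le\eta$. Given the past, $L_i$ has mean 0 and variance $J_i\le J$. Put $V=\sum J_i\le x$.

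Give the statistician one more observation $\xi$, with conditional law $N(u(x-V),\,x-V)$ under $f_u$. This cannot raise the Bayes risk. Since $E(\sum L_i^2-V)^2\le\eta^2x$, the log likelihood ratio is
$$\log Z_u=u\Big(\sum L_i+\xi\Big)-u^2x/2+o_p(1).$$
For fixed $t$, the conditional mean of $\exp(\mathrm itL_i+t^2J_i/2)$ is $1+O(\eta J)$. Telescoping over the rounds gives
$$E\exp\Big(\mathrm it\Big(\sum L_i+\xi\Big)\Big)=e^{-t^2x/2}\,E\exp\Big(\mathrm it\sum L_i+t^2V/2\Big)\to e^{-t^2m^2/2}.$$
So the $Z_{u_l}$ converge jointly in law to the likelihood ratios of the family $N(mu,1)$. The Bayes risk is $E\min_d\sum_l y_lZ_{u_l}(d-u_l)^2$. By Fatou's lemma its lower limit is at least the Bayes risk in that normal family. Taking the supremum over priors gives $r_m/m^2$.

*Quantum case.* We show that a single family of pure states can imitate every device. Apply Lemma 1 to the states $\rho_W\pm\Delta_W/\eta$, with $u=\sqrt\eta$. For every $W$,
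$$F\Big(\rho_W+\frac{\Delta_W}{\sqrt\eta},\ \rho_W-\frac{\Delta_W}{\sqrt\eta}\Big)\ge1-\gamma,\qquad\gamma=\frac{J}{\eta^2}\big(1-\sqrt{1-\eta}\big)=\frac J{2\eta}\,(1+O(\eta)).$$
Let $\chi_\pm=\sqrt{1-\gamma/2}\,|0\rangle\pm\sqrt{\gamma/2}\,|1\rangle$, so that $\langle\chi_+,\chi_-\rangle=1-\gamma$. Take Uhlmann's purifications of the two states above, and tensor them with two qubit vectors that lower their inner product to $1-\gamma$. An isometry carries $\chi_\pm$ to these vectors. Following it by a partial trace gives a channel that carries $\chi_\pm$ to $\rho_W\pm\Delta_W/\sqrt\eta$.

By linearity, this channel carries the mixture of $\chi_\pm$ with weights $(1\pm u\sqrt\eta)/2$ to $W(f_u)$. That mixture is the first marginal of
$$\Psi_u=\sqrt{1-\gamma/2}\,|00\rangle+\sqrt{\gamma/2}\,\big(u\sqrt\eta\,|10\rangle+\sqrt{1-u^2\eta}\,|11\rangle\big),$$
which does not depend on $W$. Consequently every procedure can be carried out as a measurement of $\Psi_u^{\otimes n}$. Now
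$$\langle\Psi_u,\Psi_{u'}\rangle=1-\frac{\gamma\eta}4(u-u')^2(1+O(\eta))=1-\frac J8(u-u')^2(1+O(\eta)),$$
so $\langle\Psi_u,\Psi_{u'}\rangle^n\to\langle e_{mu},e_{mu'}\rangle$.

The Bayes risk for finitely many pure states is a continuous function of their Gram matrix. Indeed, the states may be taken to be the columns of its square root, and the loss is bounded once the estimate is truncated. The Bayes risks therefore converge to that of the family $e_{mu}$. Taking the supremum over priors gives $q_m/m^2$. ∎

**Proof of Theorem 3:** We give the upper bound in the quantum case; the classical case is the same with $r_m$ and $\lambda$. Take any sequence of $\eta$-thin problems and sample sizes with $\eta\to0$ and $T$ not constant. Choose segments with $\tau^2/(1+x)=(1-o(1))H$, where $x=nJ$. By Lemma 5 it suffices to prove
$$\liminf\,(1+x)R_n/\tau^2\ge1/\lambda_Q ,$$
and we may assume that $x$ converges in $[0,\infty]$.

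- If the limit is 0, the first bound of Lemma 2 gives a lower limit of at least 1.
- If the limit is finite and positive, Lemma 6 and the definition of $\lambda_Q$ apply.
- If the limit is infinite, shrink the segments until $nJ=m^2$. Lemma 6 gives $\liminf xR_n/\tau^2\ge q_m$ for every $m$, and (4.2) applies.

It remains to show that the constants are attained in the limit. We first bound $S_n$ from below on a segment with $0<J<1$. For a given score put $d=[a(f_1)-a(f_{-1})]/2$, and let $V_0$ be the variance of one term under $f_0$. Cauchy–Schwarz gives $d^2\le JV_0$. The variances of one term under $f_{\pm1}$ average to $V_0-d^2$, and the squared biases average to at least $(\tau-d)^2$. Hence
$$S_n\ge\min_d\Big[(\tau-d)^2+\frac{1-J}{nJ}\,d^2\Big]=\frac{\tau^2}{1+nJ/(1-J)} . \tag{5.1}$$

Now fix $m$, and take $\mathcal F=[-m,m]$, $T(\theta)=\theta$ and a single device.

*Classical example.* Let the device output $\pm1$ with mean $\theta/\sqrt n$. The problem is $\eta$-thin with $\eta\to0$, and the full segment has $J=m^2/n$. By (5.1), $\liminf S_n\ge m^2/(1+m^2)$. The minimax rule for the bounded normal mean is bounded and continuous. Applying it to the normalized sum gives $\limsup R_n\le r_m$. Since $m$ is arbitrary and $C$ is nondecreasing, $C(\eta)\ge\lambda$ for every $\eta>0$.

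*Quantum example.* For large $n$ let $\epsilon=n^{-1/2}$ and
$$W(\theta)=\begin{pmatrix}1-\epsilon&\theta/(2\sqrt n)\\ \theta/(2\sqrt n)&\epsilon\end{pmatrix},\qquad s=\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad X=s+s^*. \tag{5.2}$$
For the full segment, $\|\rho^{-1/2}\Delta\rho^{-1/2}\|=O(n^{-1/4})$, so the problem is $\eta$-thin with $\eta\to0$. Also $\Delta=(m/\sqrt n)(\rho X+X\rho)/2$ and $X^2=I$, so $J=m^2/n$. Again $\liminf S_n\ge m^2/(1+m^2)$. We must show that $\limsup R_n\le q_m$. This is a form of local asymptotic normality (Guţă and Kahn (2006)), and we prove it directly.

Let $D$ be the lowering operator, $Dh_k=\sqrt k\,h_{k-1}$, so that $De_\theta=(\theta/2)e_\theta$. We first check that polynomials in $D,D^*$ suffice in (4.1). The set $\{e_\theta:|\theta|\le m\}$ is compact, so $A$ may be replaced, with arbitrarily small error, by its compression to finitely many $h_k$. That compression is a finite combination of the operators $D^{*i}\Pi D^k$, where $\Pi$ is the projection on $h_0$.

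Replace $\Pi$ by $\sum_{l\le L}(-1)^lD^{*l}D^l/l!$. This preserves formal self-adjointness. Applied to $e_\theta$, the modified operator gives
$$(\theta/2)^k\,D^{*i}\sum_{l\le L}\frac{(-\theta D^*/2)^l}{l!}\,e_\theta .$$
Since $\|D^{*l}e_\theta\|^2\le2^l\,l!\,e^{\theta^2/4}$, this converges as $L\to\infty$, uniformly for $|\theta|\le m$. The limit is $(\theta/2)^ke^{-\theta^2/8}D^{*i}h_0=D^{*i}\Pi D^ke_\theta$. So there is a self-adjoint polynomial $P(D,D^*)$ whose maximum risk is as close to $q_m$ as we please.

Let $D_n=n^{-1/2}\sum_i s_i$, where $s_i$ is $s$ acting on the $i$th copy, and measure $P(D_n,D_n^*)$. The centered operator $\tilde s=s-\theta/(2\sqrt n)$ has mean 0. The mean of $\tilde s\tilde s^*$ tends to 1, and the means of $\tilde s^*\tilde s$, $\tilde s^2$ and $\tilde s^{*2}$ tend to 0.

Expand any mixed moment of $D_n-\theta/2$ and its adjoint as a sum over copies. Terms in which some copy appears exactly once vanish. The remaining terms in which some copy appears three or more times total $O(n^{-1/2})$. What is left converges, uniformly in $\theta$, to Wick's sum over pairings, as in Giri and von Waldenfels (1978). That sum is the corresponding moment of $D-\theta/2$ and its adjoint in the state $e_\theta$.

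Thus the risk converges uniformly to $\|(P-\theta)e_\theta\|^2$, and $\limsup R_n\le q_m$. Hence $C_Q(\eta)\ge\lambda_Q$ for every $\eta>0$. ∎

**Remark:** Take $m=\sqrt2$ in (5.2). Measuring the copies one at a time, however adaptively, is a classical problem whose devices are the measurements. The full segment is still thin and still has $J=m^2/n$. By Lemma 6 and the Feldman–Brown bound, the limiting risk is at least $r_{\sqrt2}\ge(2/3)/1.25>0.533$. By (4.3), a joint measurement achieves less than $0.511$. So joint measurement does help in this one-parameter problem.

For regular functionals the gap disappears.

**Theorem 4.** *Fix a classical or quantum problem with $T$ not constant, and let $K=\sup\tau^2/J\in(0,\infty]$, over segments with $\tau\ne0$. Then*
$$\lim nR_n=\lim nS_n=K .$$

**Proof:** Since $1+x/4\ge\sqrt x$, Theorem 1 gives $nS_n\le K$. If some segment has $\tau\ne0$ and $J=0$, then $R_n\ge\tau^2$ by Lemma 2 and we are done.

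Otherwise fix a segment with $\tau\neq0$, and shrink it by the factor $\eta=m/\sqrt{nJ}$. The shrunken segment is $\eta$-thin, because $-\rho_W\le\Delta_W\le\rho_W$. Lemma 6 and $q_m\le r_m$ give $\liminf nR_n\ge q_m\tau^2/J$. Let $m\to\infty$, use (4.2), and take the supremum over segments. ∎

Two constants are only bracketed here. The value of $\lambda_Q$ lies between $1.30$ and $1.39$. The best constant in the inequality $S_n\le CR_n$, over all problems without thinness, lies between $\lambda_Q$ and $8e/7$.

## References

Alberti, P. M. (1983). A note on the transition probability over C\*-algebras. *Lett. Math. Phys.* **7**, 25–32.

Brandão, F. G. S. L., Harrow, A. W., Lee, J. R. and Peres, Y. (2020). Adversarial hypothesis testing and a quantum Stein's lemma for restricted measurements. *IEEE Trans. Inform. Theory* **66**, 5037–5054.

Butucea, C., Rohde, A. and Steinberger, L. (2023). Interactive versus noninteractive locally differentially private estimation: two elbows for the quadratic functional. *Ann. Statist.* **51**, 464–486.

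Chen, S., Cotler, J., Huang, H.-Y. and Li, J. (2021). Exponential separations between learning with and without quantum memory. *Proc. 62nd IEEE Symposium on Foundations of Computer Science*.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* **22**, 238–270.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, III. *Ann. Statist.* **19**, 668–701.

Fan, K. (1953). Minimax theorems. *Proc. Nat. Acad. Sci. USA* **39**, 42–47.

Feldman, I. and Brown, L. D. (1989). The minimax risk for estimating a bounded normal mean. Technical report.

Ghosh, M. N. (1964). Uniform approximation of minimax point estimates. *Ann. Math. Statist.* **35**, 1031–1047.

Giri, N. and von Waldenfels, W. (1978). An algebraic version of the central limit theorem. *Z. Wahrsch. Verw. Gebiete* **42**, 129–134.

Guţă, M. and Kahn, J. (2006). Local asymptotic normality for qubit states. *Phys. Rev. A* **73**, 052108.

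Ibragimov, I. A. and Hasminskii, R. Z. (1985). On nonparametric estimation of the value of a linear functional in Gaussian white noise. *Theory Probab. Appl.* **29**, 18–32.

Juditsky, A. B. and Nemirovski, A. S. (2009). Nonparametric estimation by convex programming. *Ann. Statist.* **37**, 2278–2300.

Lahiry, S. and Nussbaum, M. (2021). Minimax estimation of low-rank quantum states and their linear functionals. arXiv:2111.03279.

Lu, X.-M. and Tsang, M. (2016). Quantum Weiss–Weinstein bounds for quantum metrology. *Quantum Sci. Technol.* **1**, 015002.

Personick, S. D. (1971). Application of quantum estimation theory to analog communication over quantum channels. *IEEE Trans. Inform. Theory* **17**, 240–246.

Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Rohde, A. and Steinberger, L. (2020). Geometrizing rates of convergence under local differential privacy constraints. *Ann. Statist.* **48**, 2646–2670.

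Seshadri, A., Ringbauer, M., Spainhour, J., Monz, T. and Becker, S. (2024). Theory of versatile fidelity estimation with confidence. *Phys. Rev. A* **110**, 012431.

Tsang, M., Albarelli, F. and Datta, A. (2020). Quantum semiparametric estimation. *Phys. Rev. X* **10**, 031023.

Uhlmann, A. (1976). The "transition probability" in the state space of a \*-algebra. *Rep. Math. Phys.* **9**, 273–279.
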